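# A Short Proof of Privacy Amplification by Sample-and-Explore under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-and-explore draws one of $n$ users at random and runs a mechanism on the records in which that user is the first contributor. Fang and Yi (SIGMOD 2024) showed that this amplifies user-level differential privacy: $e^\varepsilon-1$ and the mechanism's distance-two privacy profile are both multiplied by $\tau/n$. The mechanism must ignore users without records, and at most $\tau$ draws may involve any one user, counting that user's own draw. Their proof uses mixture decompositions, couplings, and a convexity theorem for divergences.

We prove the same bound directly from the definitions, by comparing the averages of two lists of $n$ numbers that differ in at most $\tau$ places. The argument cites no earlier result and handles the addition and removal of a user together. We also show that the bound is attained, and that $\tau$ must be understood as above. This is how the original proof uses $\tau$, although its printed definition has the opposite orientation.

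**Key Words and Phrases:** Differential privacy, Random sampling, Privacy amplification

## 1 INTRODUCTION

*Differential privacy (DP)* limits how much the probability of an event can change between neighboring inputs.

**Definition 1.1.** For $\varepsilon,\delta\ge0$, write $\mu\approx_{\varepsilon,\delta}\mu'$ if the distributions $\mu,\mu'$ satisfy

$$\mu(Z)\le e^\varepsilon\mu'(Z)+\delta\quad\text{and}\quad\mu'(Z)\le e^\varepsilon\mu(Z)+\delta$$

for every event $Z$. A mechanism $\mathcal M$, with output distribution $\mathcal M(I)$ on instance $I$, is $(\varepsilon,\delta)$-DP if $\mathcal M(I)\approx_{\varepsilon,\delta}\mathcal M(I')$ for all neighbors $I\sim I'$.

### 1.1 User-level Differential Privacy

We work in the user-DP model of Fang and Yi [9], an ordered version of the model in [8]. An instance $I=(U,V)$ has a finite user set $U$. The map $V$ assigns to each ordered $\ell$-tuple $x$ of users the set $V(x)$ of records that they contribute together. These sets are disjoint, and $V(x)=\emptyset$ unless all members of $x$ belong to $U$. We say that the first member of $x$ *leads* the records in $V(x)$.

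An instance $I'=(U',V')$ is a *down neighbor* of $I$ with *witness* $u^*\in U$ if

- $U\setminus\{u^*\}\subseteq U'\subseteq U$, and
- $V'(x)\subseteq V(x)$ for all $x$, with equality whenever $u^*\notin x$.

Thus $u^*$ loses any subset of its records, and may either stay or leave. We write $I\sim I'$ if either instance is a down neighbor of the other, and $d$ for the resulting shortest-path distance.

### 1.2 Sampling and Privacy Amplification

For a sampling strategy $\mathcal S$, let $\mathcal M^{\mathcal S}$ run $\mathcal M$ on the output of $\mathcal S$. Fang and Yi analyze two strategies. *Simple sampling* keeps each user independently with probability $\eta$. *Sample-and-explore* draws one user uniformly and keeps the records led by that user.

Their main theorem concerns the second strategy, which is harder for two reasons. One user's records can appear in the samples of several users. Moreover, removing a user changes the probability of every remaining draw from $1/n$ to $1/(n-1)$.

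The proof in [9] follows the framework of Balle, Barthe and Gaboardi [1]. It bounds the total variation distance between the two sampling distributions and decomposes them into three auxiliary distributions. It then applies advanced joint convexity, bounds the two resulting divergences by couplings, and repeats the analysis for the opposite direction.

### 1.3 Our Results

We give an elementary proof of that theorem [9, Theorem 5.1], with the same parameters. Suppose that $\mathcal M$ ignores users without contributions, that there are at least $n$ users, and that each user is involved in at most $\tau$ draws, counting its own. Then sample-and-explore is $(\varepsilon_1',\delta_1')$-DP for

$$\varepsilon_1'=\ln\Big(1+\frac\tau n(e^\varepsilon-1)\Big),\qquad\delta_1'=\frac\tau n\,\delta_{\mathcal M,2}(\varepsilon),$$

where $\delta_{\mathcal M,2}$ is the privacy profile of $\mathcal M$ at distance two (Section 3.1).

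The proof fixes an event and lists its probability under each possible draw. If a user has been removed, we fill the gap in the shorter list with that list's own average. The two lists now have equal length and differ in at most $\tau$ places. Their averages therefore differ by at most $\tau/n$ times the range of the entries, and privacy bounds this range in one line. None of the tools listed in Section 1.2 is needed.

The whole proof consists of Lemma 3.2 and the three steps in Section 5.2. We also recover the other amplification results of [9], and keep their numbering. Only the extension to repeated sampling (Section 5.3) invokes an outside theorem, namely advanced composition, as it does in [9].

One point in the original statement needs correcting. Its printed definition of $\tau$ counts the users *in* one sample, whereas its proof counts the samples *containing* one user. We use the latter count. Example 5.2 shows that the theorem is false with the former.

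## 2 RELATED WORK

Amplification by sampling for record-level DP appears in [11], and the sharp bound for independent sampling in [12]. Balle et al. [1] give a general treatment, and Steinke [14] gives a survey. Under user-DP, Qiu, Xiao and Yang [13] sample join tuples instead of users. They also quote the theorem of [9] and extend it to several jointly sampled users, a variant that we do not treat.

The ingredients of our proof have earlier sources. Lemma 3.2 isolates the step "a minimum is at most an average" from the record-level proof in Ullman's notes [15], as presented by Huang and Canonne [10, Theorem 6.1]. Bounding a difference of means by the differing mass times the range is classical, and underlies Dobrushin's contraction coefficient [3]. Duchi, Jordan and Wainwright [4, proof of Theorem 1] combine these two ideas for pure local DP.

The fact that two samples are at distance two, up to users without contributions, is due to Fang and Yi [9]. It parallels the passage from deletion to replacement local DP [7; 10, Lemma 4.2]. Our contribution is to reduce the sample-and-explore theorem, including the change in the number of users, to a single comparison of averages.

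## 3 PRELIMINARIES

### 3.1 Differential Privacy

Mechanisms are defined on all instances. Any domain closed under deleting records and users would serve equally well. We say that $\mathcal M$ *ignores users without contributions* if $\mathcal M(U,V)=\mathcal M(W,V)$ whenever $(U,V)$ and $(W,V)$ are both instances.

The *privacy profile at distance two* is

$$\delta_{\mathcal M,2}(\varepsilon)=\sup_{d(J,J')\le2}\ \sup_Z\ \big(\mathcal M(J)(Z)-e^\varepsilon\mathcal M(J')(Z)\big).$$

This is the quantity used in [9], where the inner supremum is written as an $e^\varepsilon$-divergence; see [1, 2].

The following standard result is needed only in Section 5.3.

**Lemma 3.1 (Advanced composition [6; 5, Theorem 3.20]).** *If $\mu\approx_{\varepsilon,\delta}\mu'$ and $0<\delta_0<1$, then the $k$-fold products satisfy $\mu^{\otimes k}\approx_{\varepsilon',\,k\delta+\delta_0}\mu'^{\otimes k}$, where $\varepsilon'=\sqrt{2k\ln(1/\delta_0)}\,\varepsilon+k\varepsilon(e^\varepsilon-1)$.*

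### 3.2 Privacy Amplification

Our amplification arguments rest on one inequality between numbers.

**Lemma 3.2.** *Let $\varepsilon\ge0$, and let $X$ be a finite nonempty set of reals with $x\le e^\varepsilon y+\delta$ for all $x,y\in X$. Then, for all $a,b,c\in[\min X,\max X]$,*

$$|a-b|\le(e^\varepsilon-1)c+\delta.$$

*Proof.* With $m=\min X$, we have $|a-b|\le\max X-m\le(e^\varepsilon-1)m+\delta$, and $m\le c$. □

## 4 PRIVACY AMPLIFICATION BY SIMPLE SAMPLING

We illustrate the lemma on simple sampling, where the record-level argument of [10, 15] carries over. Section 5 does not depend on this section. Here each user is kept independently with probability $\eta$, and a record is kept if all its contributors are.

Let $\mathcal M$ be $(\varepsilon,\delta)$-DP, let $I'$ be a down neighbor of $I$ with witness $u^*$, and fix an event $Z$. Condition on the set $T$ of kept users other than $u^*$, which has the same distribution on both inputs. With probability $1-\eta$, the coin for $u^*$ rejects it, and both inputs give the same sample $J_0$. Otherwise they give samples $J_1$ and $J_1'$, where $J_1'=J_0$ if $u^*\notin U'$.

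The samples $J_0,J_1',J_1$ are nested and differ only in $u^*$ and its records, so they are pairwise neighbors. Lemma 3.2 therefore applies to the three probabilities that $\mathcal M$ assigns to $Z$ on them. The conditional probabilities $P_T,Q_T$ of $Z$ under $\mathcal M^{\mathcal S}(I),\mathcal M^{\mathcal S}(I')$ are weighted averages of these three numbers. Hence

$$|P_T-Q_T|=\eta\,\big|\mathcal M(J_1)(Z)-\mathcal M(J_1')(Z)\big|\le\eta\big((e^\varepsilon-1)c+\delta\big)$$

for both $c=Q_T$ and $c=P_T$. Averaging over $T$ proves the following.

**Theorem 4.1 ([9]).** *If $\mathcal S$ is simple sampling with rate $\eta$ and $\mathcal M$ is $(\varepsilon,\delta)$-DP, then $\mathcal M^{\mathcal S}$ is $\big(\ln(1+\eta(e^\varepsilon-1)),\,\eta\delta\big)$-DP.*

## 5 PRIVACY AMPLIFICATION BY SAMPLE-AND-EXPLORE

### 5.1 Sample-and-explore under User-DP

For $u\in U$, let $I_{|u}=(U_{|u},V_{|u})$ consist of the records led by $u$ and their contributors. That is, $V_{|u}(x)=V(x)$ if $x$ starts with $u$, and $V_{|u}(x)=\emptyset$ otherwise. The set $U_{|u}$ contains exactly the members of the tuples $x$ with $V_{|u}(x)\ne\emptyset$. On an instance with $U\ne\emptyset$, the strategy $\mathcal S$ returns $I_{|u}$ for a uniformly random $u\in U$.

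The draws that involve a user $v$ form the set

$$\Lambda(I,v)=\{v\}\cup\{u\in U: v\in U_{|u}\}.$$

We call $I$ *$\tau$-bounded* if $|\Lambda(I,v)|\le\tau$ for all $v\in U$. This is the set used in property (1) and Example 5.2 of [9, Section 5.2]. In particular, $I$ is $\tau$-bounded if every user shares records with at most $\tau$ users, itself included.

**Example 5.1.** For triangle counting under node-DP, the users are the nodes, and each triangle is a record led by its smallest node. Apart from $v$ itself, $\Lambda(I,v)$ contains only nodes adjacent to $v$. The largest node adjacent to $v$ cannot lead a triangle containing $v$. So a graph of maximum degree at most $D$, where $D\ge1$, is $D$-bounded. □

### 5.2 Privacy Amplification

Let $\mathcal M$ ignore users without contributions, and let $\varepsilon\ge0$. Let $I$ be $\tau$-bounded with $|U|=n$, and let $I'$ be a down neighbor of $I$ with witness $u^*$ and $U'\neq\emptyset$. Fix an event $Z$ and put

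$$a_u=\mathcal M(I_{|u})(Z)\quad(u\in U),\qquad b_u=\mathcal M(I'_{|u})(Z)\quad(u\in U').$$

Then $P=\mathcal M^{\mathcal S}(I)(Z)$ is the average of the $a_u$, and $Q=\mathcal M^{\mathcal S}(I')(Z)$ is the average of the $b_u$. Let $X$ be the set of all these $a_u$ and $b_u$.

**Step 1: All entries are close.** Since $\mathcal M$ ignores users without contributions, we may give every sample the user set $U$. All records in a sample belong to the drawn user, so every sample is then a neighbor of the instance $(U,\emptyset)$ with no records. Any two samples are thus within distance two, and

$$x\le e^\varepsilon y+\delta_{\mathcal M,2}(\varepsilon)\qquad\text{for all }x,y\in X.$$

**Step 2: Few entries differ.** If $u^*\notin U'$, define $b_{u^*}=Q$. This value lies in $[\min X,\max X]$, and appending it does not change the average. So both lists are now indexed by $U$.

If $u\in U\setminus\Lambda(I,u^*)$, then $u\in U'$ and no record led by $u$ involves $u^*$. Hence $I_{|u}=I'_{|u}$ and $a_u=b_u$.

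**Step 3: Compare the averages.** By Step 2, and then by Lemma 3.2 with Step 1,

$$|P-Q|\le\frac1n\sum_{u\in\Lambda(I,u^*)}|a_u-b_u|\le\frac\tau n\Big((e^\varepsilon-1)c+\delta_{\mathcal M,2}(\varepsilon)\Big)\tag{1}$$

for every $c\in[\min X,\max X]$. The choices $c=Q$ and $c=P$ give the two inequalities of Definition 1.1. This completes the proof of the main theorem.

**Theorem 5.1 ([9]).** *Let $\mathcal S$ be sample-and-explore, let $\mathcal M$ ignore users without contributions, and let $\varepsilon\ge0$. Let $I\sim I'$ be $\tau$-bounded instances with nonempty user sets, the larger of which has size $n$. Then $\mathcal M^{\mathcal S}(I)\approx_{\varepsilon_1',\delta_1'}\mathcal M^{\mathcal S}(I')$, where*

$$\varepsilon_1'=\ln\Big(1+\frac\tau n(e^\varepsilon-1)\Big),\qquad\delta_1'=\frac\tau n\,\delta_{\mathcal M,2}(\varepsilon).$$

Both parameters are nonincreasing in $n$, so $n$ may be replaced by the size of the smaller user set or by any positive lower bound. In particular, $\mathcal M^{\mathcal S}$ is $(\varepsilon_1',\delta_1')$-DP on the $\tau$-bounded instances with at least $n$ users.

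The next example shows that the theorem is tight, and that the orientation of $\Lambda$ matters.

**Example 5.2.** Let $\ell=2$, $U=\{u_1,\dots,u_n\}$ and $2\le t\le n$. In $I$, give one record to each of the tuples

$$(u_1,u_n),\ \dots,\ (u_{t-1},u_n),\ (u_n,u_1).$$

This instance is $t$-bounded, and $I'=(U,\emptyset)$ is a down neighbor with witness $u_n$.

Fix $\varepsilon>0$ and $0\le\delta<1$, and put $q=(1-\delta)/(1+e^\varepsilon)$. Let $\mathcal M$ output a bit. The bit is $1$ with probability $q$ if the input has no records, and with probability $1-q=e^\varepsilon q+\delta$ otherwise. Then $\mathcal M$ is $(\varepsilon,\delta)$-DP, ignores users without contributions, and has $\delta_{\mathcal M,2}(\varepsilon)=\delta$. For $Z=\{1\}$, we get $Q=q$ and

$$P=\Big(1+\frac tn(e^\varepsilon-1)\Big)Q+\frac tn\delta.$$

So Theorem 5.1 holds with equality for $\tau=t$.

Now take $t=n\ge3$. Every sample contains at most two users, so the definition printed in [9], which counts the users reached from a drawn user, would allow $\tau=2$. Yet $P=e^\varepsilon Q+\delta$, and there is no amplification at all. □

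If $\mathcal M$ is $(\varepsilon,\delta)$-DP, applying Definition 1.1 twice gives $\delta_{\mathcal M,2}(2\varepsilon)\le(e^\varepsilon+1)\delta$. Using Theorem 5.1 with $2\varepsilon$ in place of $\varepsilon$, we obtain:

**Corollary 5.2 ([9]).** *In the setting of Theorem 5.1, if $\mathcal M$ is $(\varepsilon,\delta)$-DP, then the conclusion holds with*

$$\varepsilon_1'=\ln\Big(1+\frac\tau n(e^{2\varepsilon}-1)\Big),\qquad\delta_1'=\frac\tau n(e^\varepsilon+1)\delta.$$

*Remark.* These parameters equal $\big(\ln(1+\rho(e^\varepsilon-1)),\,\rho\delta\big)$ for $\rho=\tau(e^\varepsilon+1)/n$. Looking at the terms of (1) separately improves this to $\rho=(\tau e^\varepsilon+1)/n$, which is nearly half as large for small $\varepsilon$ and large $\tau$.

To see this, let $c\in\{P,Q\}$ and $\Delta=(e^\varepsilon-1)c+\delta$. By Lemma 3.2 at $2\varepsilon$, the term for $u^*$ is at most $(e^\varepsilon+1)\Delta$. For any other $u$, the instance $(U,V'_{|u})$ is a down neighbor of $(U,V_{|u})$ with witness $u$. So, writing $x\ge y$ for the numbers $a_u,b_u$, we have $y\ge e^{-\varepsilon}(x-\delta)$. Step 1 at $2\varepsilon$ also gives $x\le e^{2\varepsilon}c+(e^\varepsilon+1)\delta$. Therefore

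$$x-y\le(1-e^{-\varepsilon})x+e^{-\varepsilon}\delta\le e^\varepsilon\Delta.$$

There are at most $\tau-1$ such terms, so $|P-Q|\le(\tau e^\varepsilon+1)\Delta/n$, as claimed.

### 5.3 Repeated Sample-and-explore

Suppose that $\mathcal M^{\mathcal S}$ is run $k$ times independently. Lemma 3.1 applies to the vector of outputs. Any event about a measurable function of that vector is an event about the vector itself, which gives the following.

**Theorem 5.3 ([9]).** *In the setting of Theorem 5.1 or Corollary 5.2, let $\varepsilon_1',\delta_1'$ be as stated there, and let $0<\delta_0<1$. Any measurable function of $k$ independent runs of $\mathcal M^{\mathcal S}$, such as their average, is $(\varepsilon',\delta')$-DP on the $\tau$-bounded instances with at least $n$ users, where*

$$\varepsilon'=\sqrt{2k\ln(1/\delta_0)}\,\varepsilon_1'+k\varepsilon_1'(e^{\varepsilon_1'}-1),\qquad\delta'=k\delta_1'+\delta_0.$$

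### 5.4 Instantiation with Truncation Mechanism

Let $f(J)$ be the total weight of the records in $J$, where weights are nonnegative, and let $C,\varepsilon>0$. The truncation mechanism that [9] applies to a sample $J$ is

$$\mathcal M(J)=\min(f(J),C)+\mathrm{Lap}(C/\varepsilon).$$

It ignores users without contributions. Its output is always centered in $[0,C]$, so its densities on any two inputs are within a factor $e^\varepsilon$ of each other. Thus $\delta_{\mathcal M,2}(\varepsilon)=0$, and Theorem 5.1 yields:

**Theorem 5.4 ([9]).** *For this mechanism, $\mathcal M^{\mathcal S}$ is $\big(\ln(1+\frac\tau n(e^\varepsilon-1)),\,0\big)$-DP on the $\tau$-bounded instances with at least $n$ users.*

## 6 FUTURE WORK

Example 5.2 shows that Theorem 5.1 is sharp in terms of the distance-two profile. We have not determined the best bound when $\mathcal M$ is only known to be $(\varepsilon,\delta)$-DP and to ignore users without contributions. The remark after Corollary 5.2 improves the bound of [9] in that setting, but we do not claim that it is optimal.

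## REFERENCES

[1] Borja Balle, Gilles Barthe, and Marco Gaboardi. 2018. Privacy Amplification by Subsampling: Tight Analyses via Couplings and Divergences. In *NeurIPS*. arXiv:1807.01647.

[2] Gilles Barthe and Federico Olmedo. 2013. Beyond Differential Privacy: Composition Theorems and Relational Logic for f-divergences between Probabilistic Programs. In *ICALP*. 49–60.

[3] Roland L. Dobrushin. 1956. Central Limit Theorem for Nonstationary Markov Chains. I. *Theory of Probability and Its Applications* 1, 1, 65–80.

[4] John C. Duchi, Michael I. Jordan, and Martin J. Wainwright. 2013. Local Privacy, Data Processing Inequalities, and Statistical Minimax Rates. arXiv:1302.3203.

[5] Cynthia Dwork and Aaron Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9, 3–4.

[6] Cynthia Dwork, Guy N. Rothblum, and Salil Vadhan. 2010. Boosting and Differential Privacy. In *FOCS*. 51–60.

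[7] Úlfar Erlingsson, Vitaly Feldman, Ilya Mironov, Ananth Raghunathan, Shuang Song, Kunal Talwar, and Abhradeep Thakurta. 2020. Encode, Shuffle, Analyze Privacy Revisited: Formalizations and Empirical Evaluation. arXiv:2001.03618.

[8] Juanru Fang, Wei Dong, and Ke Yi. 2022. Shifted Inverse: A General Mechanism for Monotonic Functions under User Differential Privacy. In *CCS*. 1009–1022.

[9] Juanru Fang and Ke Yi. 2024. Privacy Amplification by Sampling under User-level Differential Privacy. *Proc. ACM Manag. Data* 2, 1 (SIGMOD), Article 34.

[10] Yiyang Huang and Clément L. Canonne. 2022. Lemmas of Differential Privacy. arXiv:2211.11189.

[11] Shiva Prasad Kasiviswanathan, Homin K. Lee, Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith. 2008. What Can We Learn Privately? In *FOCS*. 531–540.

[12] Ninghui Li, Wahbeh Qardaji, and Dong Su. 2012. On Sampling, Anonymization, and Differential Privacy or, k-Anonymization Meets Differential Privacy. In *ASIACCS*.

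[13] Yuan Qiu, Xiaokui Xiao, and Yin Yang. 2026. DP-S4S: Accurate and Scalable Select-Join-Aggregate Query Processing with User-Level Differential Privacy. *Proc. ACM Manag. Data* 4, 3 (SIGMOD), Article 165. arXiv:2603.14994.

[14] Thomas Steinke. 2022. Composition of Differential Privacy & Privacy Amplification by Subsampling. arXiv:2210.00597.

[15] Jonathan Ullman. 2017. CS7880: Rigorous Approaches to Data Privacy, solutions to POTW #1. Northeastern University.
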